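# Prox-regular Sets with Empty Interior and Convex Critical Enlargement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $r$-prox-regular sets with empty interior whose closed $r$-enlargement is convex. If this enlargement is a proper subset of a Hilbert space, the set consists of finitely many level sets of the distance to a convex set, or of a one-sided stack of hyperplanes. If the enlargement is all of $\mathbb R^n$, the set is a two-sided stack of hyperplanes, an infinite family of such level sets, or a cylinder over an explicit planar spiral pattern. This classifies the submetries from $\mathbb R^n$ onto a compact interval in every dimension, extending the known planar classification. In infinite dimensions, further sets with full enlargement exist.

**Keywords** Prox-regularity · Distance function · Enlargement · Submetry · Focal point

**Mathematics Subject Classification (2020)** 49J52 · 52A30 · 53C45

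## 1 Introduction

Enlargements and exterior sets carry much of the geometry of a prox-regular set. Nacry and Thibault [8] proved that the $r$-exterior of a proper $r$-prox-regular set is again $r$-prox-regular. They also proved that a nonconvex $r$-prox-regular set has no convex $s$-enlargement with $s<r$. At the critical value $s=r$ this fails, as a sphere of radius $r$ shows. We ask *which $r$-prox-regular sets with empty interior have a convex $r$-enlargement*. Without the condition on the interior there is no rigidity (Remark 1).

We answer the question in every Hilbert space when the enlargement is a proper subset, and in $\mathbb R^n$ when it is the whole space. The second case amounts to classifying the submetries from $\mathbb R^n$ onto $[0,r]$. Submetries with smooth fibers belong to the classical theory of transnormal functions [15], but in general the fibers need not be manifolds [5]. Sukhorebska [12] recently classified the submetries from the plane onto one-dimensional spaces. To our knowledge, the classification over a compact interval was not known for any $n\ge3$. We show that, apart from those built from an affine function or from the distance to a convex set, all such submetries come from the plane.

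Section 2 fixes the notation and introduces the model sets. Proper convex enlargements are treated in Section 3. Section 4 contains the main step, a reflection principle for focal points that needs no smoothness assumption. Section 5 proves a convexity theorem for $C^{1,1}$ hypersurfaces. The classification, its consequences and its failure in infinite dimensions are the subject of Section 6.

## 2 Notation and Preliminaries

Throughout, $\mathcal H\neq\{0\}$ is a real Hilbert space with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$. Open and closed balls are written $B(x,\rho)$ and $B[x,\rho]$. For a nonempty closed set $S$, we denote by $d_S$ its distance function, by $P_S$ its metric projection and by $N(S;p)$ its proximal normal cone at $p$. We put
$$\mathrm{Enl}_s(S)=\{d_S\le s\},\qquad U_s(S)=\{d_S<s\},\qquad D_s(S)=\{d_S=s\},$$
$$\mathrm{Exte}_s(S)=\{d_S\ge s\},\qquad \mathrm{Tube}_s(S)=U_s(S)\setminus S.$$
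The set $\mathrm{Enl}_s(S)$ is the closure of $U_s(S)$ for $s>0$.

### 2.1 Prox-regular Sets

The set $S$ is *$r$-prox-regular* if $d_S(p+v)=\|v\|$ whenever $p\in S$, $v\in N(S;p)$ and $\|v\|\le r$. Our question is invariant under dilations, so **we take $r=1$ from now on**. The following facts are recalled in [8, Proposition 1]; see also [2].

**Proposition 1** *For a nonempty closed set $S\subset\mathcal H$, the following are equivalent.*

(a) *$S$ is 1-prox-regular.*

(b) *For all $p,q\in S$ and $v\in N(S;p)$,*
$$\langle v,q-p\rangle\le\tfrac12\|v\|\,\|q-p\|^2.\tag{1}$$

(c) *$d_S$ is $C^1$ on $\mathrm{Tube}_1(S)$.*

*In that case $P_S$ is well defined and locally Lipschitz on $U_1(S)$, and $\nabla d_S(x)=(x-P_S(x))/d_S(x)$ on $\mathrm{Tube}_1(S)$.*

By (1), the convex cones $N(S;p)$ have closed graph. Also by (1), a nonempty relatively open and closed subset of $S$ is 1-prox-regular.

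**Proposition 2** ([8, Proposition 3 and Theorem 1]) *Let $S\ne\mathcal H$ be 1-prox-regular. Then $T=\mathrm{Exte}_1(S)$ is 1-prox-regular, $\mathrm{Tube}_1(T)=\mathrm{Tube}_1(S)$, and $d_S+d_T=1$ on this tube.*

**Remark 1** If $T$ is any 1-prox-regular set with empty interior, then $S=\mathrm{Exte}_1(T)$ is 1-prox-regular and $U_1(S)=\mathcal H\setminus T$ is dense. Hence $\mathrm{Enl}_1(S)=\mathcal H$. This is why we require $S$ itself to have empty interior.

### 2.2 Filling Sets

**Definition 1** A set $S\subset\mathcal H$ is *filling* if it is 1-prox-regular, has empty interior and satisfies $\mathrm{Enl}_1(S)=\mathcal H$.

If $S$ is filling, then $T=\mathrm{Exte}_1(S)$ has empty interior, so the common tube is dense. Thus $d_S+d_T=1$ on $\mathcal H$, and $T$ is a filling set with exterior $S$. The roles of $S$ and $T$ are therefore symmetric.

Let $h(t)=d(t,2\mathbb Z)$ for $t\in\mathbb R$. This function is symmetric about every integer. With $\varepsilon\in\{0,1\}$, consider the following *model functions*.

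**(M1)** $f(x)=h(\langle e,x\rangle+c)$, where $e\in\mathbb S$ and $c\in\mathbb R$.

**(M2)** $f(x)=h(\varepsilon+d_K(x))$, where $K$ is nonempty, closed and convex with empty interior.

**(M3)** After an affine isometric identification $\mathcal H=\mathbb R^2\times V$, with a real $a\ge0$ and an integer $m\ge1$,
$$f(u,w,z)=\begin{cases}h\big(\varepsilon+\|(u-a,w)\|\big)&\text{if }u\ge a,\\ h(\varepsilon+w)&\text{if }|u|\le a,\\ h\big(\varepsilon+m+\|(u+a,w-m)\|\big)&\text{if }u\le-a.\end{cases}$$

The level sets in (M3) are cylinders over spirals made of half-circles and segments.

**Proposition 3** *If $f$ is a model function, then $S=f^{-1}(0)$ is filling and $d_S=f$.*

*Proof* In (M3), the formulas agree for $u=\pm a$, and so do their gradients where $0<f<1$. In all three cases, $f$ is therefore 1-Lipschitz, and it is $C^1$ on the dense set $\{0<f<1\}$. Each point of this set lies on a unit segment along which $f$ runs from $0$ to $1$. Hence $f=d_S$, and Proposition 1(c) applies. □

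## 3 Proper Convex Enlargements

When the enlargement has a boundary, Proposition 2 lets us remove the layers of $S$ one at a time.

**Theorem 1** *For a nonempty closed set $S\subset\mathcal H$, the following are equivalent.*

(a) *$S$ is 1-prox-regular with empty interior, and $\mathrm{Enl}_1(S)$ is convex and different from $\mathcal H$.*

(b) *Either*
$$S=\{x:\ d_K(x)\in\{m,m-2,m-4,\dots\}\}$$
*for an integer $m\ge0$ and a nonempty closed convex set $K$ with empty interior, or*
$$S=\{x:\ \langle e,x\rangle\in\{c,c-2,c-4,\dots\}\}$$
*for some $e\in\mathbb S$ and $c\in\mathbb R$.*

*Proof* (b) $\Rightarrow$ (a). The second case is clear. In the first, put $E=\{m,m-2,\dots\}\cap[0,\infty[$. Moving along normal rays of $K$ gives $d_S=d(d_K(\cdot),E)$ outside $K$, hence everywhere by density. So $S$ has empty interior, $d_S$ is $C^1$ on the tube, and $\mathrm{Enl}_1(S)=\mathrm{Enl}_{m+1}(K)$.

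(a) $\Rightarrow$ (b). Let $K_0$ be the closed convex hull of $S_0=S$. Convexity of $\mathrm{Enl}_1(S)$ gives $\mathrm{Enl}_1(S)=\mathrm{Enl}_1(K_0)$, so $K_0\neq\mathcal H$.

Take $x\notin K_0$, and put $p=P_{K_0}(x)$ and $v=(x-p)/\|x-p\|$. We have $d_S(p+v)\le1$, whereas
$$\|p+v-q\|^2\ge1+\|p-q\|^2\quad\text{for all }q\in S.$$
Hence $p\in S$. Such points $p$ are dense in $\operatorname{bdry}K_0$, so
$$\operatorname{bdry}K_0\subset S\qquad\text{and}\qquad d_S=d_{K_0}\ \text{outside }K_0.\tag{2}$$

If $K_0$ has empty interior, then $S=K_0$ and we stop. Otherwise, put $T=\mathrm{Exte}_1(S)$ and $S_1=T\cap K_0$. If $x\in K_0$ lies in the tube, the segment $[x,P_T(x)]$ avoids $S$, so it stays in $K_0$ by (2). Since $K_0\setminus S$ is dense in $K_0$, Proposition 2 gives
$$d_{S_0}+d_{S_1}=1\quad\text{on }K_0.\tag{3}$$
By (2), $B(y,1)\subset K_0$ for every $y\in S_1$. Thus $\mathrm{Enl}_1(S_1)=K_0$. Moreover, $S_1$ is relatively open and closed in $T$, hence 1-prox-regular. It has empty interior because $S_1\subset\mathrm{Enl}_1(S)\setminus U_1(S)$. So $S_1$ satisfies (a).

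Iterating, we get sets $S_j$ with closed convex hulls $K_j$ such that $K_j=\mathrm{Enl}_1(K_{j+1})$. By (2) and (3),
$$S_j=D_1(K_{j+1})\cup S_{j+2},\tag{4}$$
where $S_{j+2}=\emptyset$ if the process stops at $j+1$. If it stops at $m$, then (4) gives the first form with $K=K_m$.

Suppose that it never stops. Choose $p\in K_0$ with an outer unit normal $e$. The equality $K_0=K_j+j\mathbb B$ forces $p-je\in K_j$. Hence $K_0$ contains all the balls $B[p-je,j]$, and so it is the half-space $\{\langle e,\cdot-p\rangle\le0\}$. In the same way every $K_j$ is a half-space, necessarily $\{\langle e,\cdot-p\rangle\le-j\}$. Now (4) gives the second form. □

## 4 Focal Points of a Filling Set

In this section $S$ is a filling subset of $\mathbb R^n$, $n\ge2$. We write
$$T=\mathrm{Exte}_1(S),\qquad U=\mathbb R^n\setminus(S\cup T),\qquad \nu=\nabla d_S\ \text{on }U,\qquad \Sigma=D_{1/2}(S).$$
The unit field $\nu$ is locally Lipschitz, so $\Sigma$ is a locally $C^{1,1}$ hypersurface.

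For $p\in S$ (resp. $p\in T$), let $N(p)$ stand for $N(S;p)$ (resp. $N(T;p)$), and let $L(p)=N(p)\cap(-N(p))$. The set $U$ is the disjoint union of the *normal segments* $]p,p+v[$, where $p\in S$ and $v\in N(p)\cap\mathbb S$. On such a segment $\nu=v$, and we have $p+v\in T$ and $-v\in N(p+v)$. The map $(x,t)\mapsto x+t\nu(x)$ is a locally bi-Lipschitz homeomorphism from $\Sigma\times]-\frac12,\frac12[$ onto $U$.

We call $p\in S\cup T$ *regular* if $N(p)$ is a line, and *singular* otherwise. Assertion (b) below is close to the Lipschitz estimates for tangent cones in [7].

**Lemma 1** *The following hold for $S$, and likewise for $T$.*

(a) *$L(p)\ne\{0\}$ for every $p\in S$.*

(b) *$S$ is a countable union of closed sets, each carrying a Lipschitz map $\ell$ with $\ell(p)\in L(p)\cap\mathbb S$.*

(c) *The regular points form an open subset of $S$. Near each of them, $N(p)=\mathbb Rv(p)$ for a Lipschitz unit field $v$.*

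*Proof* (a) If $L(p)=\{0\}$, there is a unit vector $w$ with $\langle w,v\rangle<0$ for all $v\in N(p)\cap\mathbb S$. By closedness of the graph, there are $c,\delta\in]0,\frac12[$ such that $\langle\nu,w\rangle\le-c$ on $B(p,2\delta)\setminus S$. For $x\in B(p,c\delta)$, the function $t\mapsto d_S(x+tw)$ then vanishes at $t=\delta$. So $S$ has an interior point, a contradiction.

(b) The polar cone of $N(p)$ spans $L(p)^\perp$, and each of its vectors $w$ satisfies $d_S(p+tw)=o(t)$ as $t\downarrow0$ [3, Theorem 4.8(12)]. Choosing a basis of $L(p)^\perp$ in this cone, we find an integer $j\geq1$ such that
$$\max_{q\in S\cap B[p,t]}|\langle e,q-p\rangle|\ge\frac tj\|e\|\quad\text{for all }e\in L(p)^\perp,\ 0<t\le\frac1j.\tag{5}$$
Let $E_j$ be the set of $p\in S$ satisfying (5). Take $p,p'\in E_j$ with $0<t:=\|p-p'\|\le1/j$, and a unit vector $\ell'\in L(p')$. Write $\ell'=\ell+e$ with $\ell\in L(p)$ and $e\perp L(p)$. For $q\in S\cap B[p,t]$, inequality (1) applied to $\pm\ell'$ and $\pm\ell$ gives
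$$|\langle e,q-p\rangle|\le|\langle\ell',q-p'\rangle|+|\langle\ell',p-p'\rangle|+|\langle\ell,q-p\rangle|\le3t^2.$$
Hence $\|e\|\le3jt$. By symmetry in $p$ and $p'$, the orthogonal projector $\Pi_p$ onto $L(p)$ is Lipschitz on $E_j$.

Let $(e_i)$ be an orthonormal basis. By (a), the sets $\{p\in E_j:\|\Pi_pe_i\|\ge n^{-1/2}\}$ cover $S$. On each of them take $\ell(p)=\Pi_pe_i/\|\Pi_pe_i\|$. This map extends to the closure with the same properties, since the graph of $N$ is closed.

(c) Let $N(\bar p)=\mathbb R\bar v$ with $\|\bar v\|=1$. At points $p$ near $\bar p$, no unit normal is orthogonal to $\bar v$, so $N(p)$ contains no half-plane. By (a), $N(p)=\mathbb Rv(p)$ for a unit vector $v(p)$ with $\langle v(p),\bar v\rangle>0$.

Fix a small $\rho>0$. For $p,p'$ near $\bar p$, the balls $B(p+\rho v(p),\rho)$ and $B(p'-\rho v(p'),\rho)$ lie in a part of $U$ where $\langle\nu,\bar v\rangle$ does not vanish. This function has opposite signs at their centers, so the balls are disjoint:
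$$\|p-p'+\rho(v(p)+v(p'))\|^2\ge4\rho^2.$$
Exchanging $p$ and $p'$ and adding the two inequalities gives $\rho\|v(p)-v(p')\|\le\|p-p'\|$. □

Suppose that $\nu$ is differentiable at $x\in U$. Then $W(x)=D\nu(x)$ is symmetric, $W(x)\nu(x)=0$, and
$$DP_S(x)=I-\nu(x)\otimes\nu(x)-d_S(x)W(x).\tag{6}$$
We say that $x+t\nu(x)$ is *focal for $x$* if $\det(I+tW(x))=0$. There are at most $n-1$ such points.

At a regular endpoint, a normal segment is continued in a straight line by another normal segment. The next lemma shows that this continuation preserves focal points.

**Lemma 2** *Let $x$ and $x'=x+c\nu(x)$ belong to $U$, and assume that $[x,x']$ contains no singular point. Then $\phi(y)=y+c\nu(y)$ is bi-Lipschitz from a neighborhood of $x$ onto a neighborhood of $x'$. If $\nu$ is differentiable at $x$, it is differentiable at $x'$, the two points have the same focal points, and none of these lies on $[x,x']$.*

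*Proof* By subdividing, we may assume that $[x,x']$ meets $S\cup T$ at most once. Regular points form an open set, so $\nu\circ\phi=\sigma\nu$ near $x$ for a constant $\sigma=\pm1$. Thus $\phi$ has the local Lipschitz inverse $z\mapsto z-c\sigma\nu(z)$.

If $\nu$ is differentiable at $x$, then $I+cW(x)$ is invertible, $\nu$ is differentiable at $x'$, and $W(x')(I+cW(x))=\sigma W(x)$. Hence
$$(I+tW(x'))(I+cW(x))=I+(c+\sigma t)W(x).$$
Since $x'+t\nu(x')=x+(c+\sigma t)\nu(x)$, the focal points coincide. No point is focal for itself, so no point of $[x,x']\cap U$ is focal.

It remains to consider a regular endpoint, say $p=P_S(x)$. Let $w\in\ker(I-d_S(x)W(x))$. Then $w\perp\nu(x)$, so $DP_S(x)w=0$ by (6). Near $x$ we have $\nu=\pm v\circ P_S$ with $v$ Lipschitz, by Lemma 1(c). Therefore $W(x)w=0$, and so $w=0$. □

We now turn to singular endpoints. For isoparametric submanifolds, it is classical that focal points are permuted by reflections (see [13]). The next lemma is a nonsmooth counterpart. Its proof shears the normal cones along the field $\ell$ of Lemma 1(b).

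**Lemma 3** *For almost every $x\in U$, the following holds. If $p$ is a singular endpoint of the normal segment through $x$, then the set*
$$J=\{j\in\mathbb Z:\ p+j\nu(x)\ \text{is focal for }x\}$$
*contains $0$ and satisfies $J=-J$.*

*Proof* By symmetry we may take $p=P(x)$, where $P=P_S$. Let $\nu$ be differentiable at $x$. The cone $N(p)$ contains a vector $u$ not collinear with $\nu(x)$, and $P(x+su)=p$ for small $s\ge0$. By (6), the component $w\ne0$ of $u$ orthogonal to $\nu(x)$ satisfies
$$DP(x)w=0,\qquad d_S(x)W(x)w=w.\tag{7}$$
Thus $0\in J$.

Fix one of the closed sets $E$ of Lemma 1(b). Extend $\ell$ to a Lipschitz map on $\mathbb R^n$, and put $g=\ell\circ P$ on $U$. Let $X$ be the set of $x\in U$ for which $P(x)$ is a singular point of $E$.

The set $\{x\in X:\nu(x)=\pm g(x)\}$ is null. Indeed, $W=\pm Dg$ almost everywhere on it, whereas (7) gives $Dg(x)w=0$ and $W(x)w\ne0$. So almost every $x\in X$ is a density point of $X$ at which $\nu$ and $g$ are differentiable and linearly independent. Let $X'$ be the set of these points.

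For $t\ne0$, put $F_t(y)=P(y)+t(y-P(y))$. By (6),
$$\det DF_t(y)=t\det\big(I+(t-1)d_S(y)W(y)\big).$$
Hence $F_t(y)$ is focal for $y$ exactly when $\det DF_t(y)=0$.

Put also $\tau_s(y)=y+sg(y)$, always with $|s|<\min\{d_S(y),1-d_S(y)\}$. For $y\in X$ we have $\tau_s(y)-P(y)\in N(P(y))$, so $P(\tau_s(y))=P(y)$. Consequently $F_t\circ\tau_s=F_t+tsg$ on $X$. Let $x\in X'$, and suppose that $\nu$ is differentiable at $\tau_s(x)$. Differentiating at the density point $x$ gives
$$\det DF_t(\tau_s(x))\,\det(I+sDg(x))=Q_x(t,ts),\tag{8}$$
where $Q_x$ is the polynomial
$$Q_x(a,b)=\det\big(DP(x)+a(I-DP(x))+bDg(x)\big).$$

Fix an integer $j\ne0$. Let $Z$ be the measurable set of $x\in X'$ for which $P(x)+j\nu(x)$ is focal and $P(x)-j\nu(x)$ is not. It suffices to show that $Z$ is null.

Take $x\in Z$, and put $\xi=x-P(x)$. The ellipse
$$\{(a,b):\|a\xi+bg(x)\|=|j|\}$$
contains the point $(-j/\|\xi\|,0)$, at which $Q_x\ne0$. So $Q_x$ has finitely many zeros on this ellipse. If $\tau_s(x)\in Z$, then (8) with $t=j/\|\xi+sg(x)\|$ shows that $(t,ts)$ is one of these zeros. Therefore,
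$$\text{for each }x\in Z,\text{ only finitely many }s\text{ satisfy }\tau_s(x)\in Z.\tag{9}$$

Suppose that $Z$ contains a compact set $Z_0$ of measure $|Z_0|>0$. Choose an open set $O\supset Z_0$ with $|O\setminus Z_0|<|Z_0|/4$. For small $s$, the map $\tau_s$ sends $Z_0$ into $O$, and it is bi-Lipschitz on $Z_0$ with constants tending to $1$. Hence
$$|\{x\in Z_0:\tau_s(x)\in Z_0\}|\ge|Z_0|/2$$
for all small $s$. Taking $s=1/i$, we find a point that belongs to infinitely many of these sets. This contradicts (9). □

**Theorem 2** *Let $S\subset\mathbb R^n$ be filling. For almost every $x\in U$, one of the two half-lines $x\pm\mathbb R_+\nu(x)$ contains no singular point. Moreover, the second fundamental form of $\Sigma$ is semidefinite almost everywhere.*

*Proof* By the bi-Lipschitz property in Lemma 2, we may discard a null set so that Lemma 3 applies at every point $x+c\nu(x)$, $c\in\mathbb Z$, reached from $x$ without crossing a singular point. All these points have the same focal points.

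Suppose that both half-lines contain singular points. The first ones are $p$ and $p+m\nu(x)$ for an integer $m\ge1$. By Lemma 3, the set of integers $j$ for which $p+j\nu(x)$ is focal contains $0$ and is invariant under $j\mapsto-j$ and $j\mapsto2m-j$. It thus contains $2m\mathbb Z$. This is impossible, since there are at most $n-1$ focal points.

By Lemma 2, the half-line without singular points contains no focal point. So the nonzero eigenvalues of $W(x)$ all have the same sign. Both this property and the differentiability of $\nu$ are constant along normal segments, again by Lemma 2. Fubini's theorem gives the assertion on $\Sigma$. □

## 5 Hypersurfaces with Semidefinite Second Fundamental Form

For sufficiently smooth hypersurfaces, the theorem of this section is due to Sacksteder [11] and to Hartman and Nirenberg [4]; see [16, Theorem A.1] for a $C^{2,1}$ version of Sacksteder's theorem. We need it in the class $C^{1,1}$, where the sign of the second fundamental form is only measurable. We deduce it by slicing from the case of surfaces.

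**Proposition 4** (Pogorelov) *Let $\Gamma$ be a connected, locally $C^{1,1}$ surface without boundary which is a closed subset of $\mathbb R^3$. Assume that its Gauss curvature $\kappa$ is nonnegative almost everywhere. If $\kappa=0$ almost everywhere, then $\Gamma$ is a cylinder. Otherwise, $\Gamma$ is the boundary of a convex set with nonempty interior.*

These are special cases of the theorems on complete $C^1$ surfaces of zero and of nonnegative extrinsic curvature in [10, Chapter IX]. For the latter, see Theorem 2 on p. 615 there, and also [9]. The theorems apply because, by the area formula, the absolute curvature of $\Gamma$ is the locally finite measure $|\kappa|\,dA$, and points where $\kappa>0$ are elliptic.

**Theorem 3** *Let $M$ be a connected, locally $C^{1,1}$ embedded hypersurface without boundary which is a closed subset of $\mathbb R^n$, $n\ge3$. Assume that its second fundamental form $\mathrm{II}_x$ is semidefinite for almost every $x$, with a sign that may depend on $x$. Then $M$ is the boundary of a convex set with nonempty interior, or $M+V=M$ for a linear subspace $V$ of dimension $n-2$.*

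*Proof* By Proposition 4 we may take $n\ge4$. Let $M_0\subset M$ be a set of full measure on which $\mathrm{II}_x$ exists and is semidefinite. If $\mathrm{II}_x$ has rank at most one almost everywhere, we also require this on $M_0$. Call an affine 3-plane $A$ *good* if it is transversal to $M$ and almost every point of $M\cap A$ belongs to $M_0$.

The pairs $(x,A)$ with $x\in A\subset x+T_xM$ form a Lipschitz manifold of dimension $(n-1)+3(n-4)=4n-13$. The affine 3-planes form a manifold of dimension $4n-12$. So almost every $A$ is transversal to $M$.

For a linear 3-plane $A_0$, the projection $M\to A_0^\perp$ is a $C^1$ submersion wherever $A_0\not\subset T_xM$. Fubini's theorem then shows that almost every $A$ is good. It also shows that, for almost every $x\in M_0$, almost every 3-plane through $x$ is good. Call such a point $x$ *generic*.

If $A$ is good, the second fundamental form of $M\cap A$ at a point of $M_0$ is a nonzero multiple of the restriction of $\mathrm{II}$. So Proposition 4 applies to each component of $M\cap A$.

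**Case 1.** *The rank of $\mathrm{II}$ is at least two on a set of positive measure.*

Take a generic point of this set as the origin. Let $H$ be the open half-space bounded by $T_0M$ towards which $M$ bends. Almost every linear 3-plane $A$ is good and such that $\mathrm{II}_0$ is definite on $A\cap T_0M$. Call these planes *admissible*.

For admissible $A$, let $\Gamma_A$ be the component of $0$ in $M\cap A$. Its Gauss map has an invertible derivative at $0$, so the Gauss image has an interior point. Hence $\kappa$ is not almost everywhere zero, and $\Gamma_A$ bounds in $A$ a closed convex set $C_A\subset H\cup\{0\}$. The gauge
$$g_A(w)=\inf\{t>0:w/t\in C_A\},\qquad w\in A\cap H,$$
is finite, convex and positively homogeneous, and $\{g_A=1\}=\Gamma_A\setminus\{0\}$.

These gauges are compatible. Let $\Pi\subset A$ be a linear 2-plane meeting $H$. Then $\Gamma_A\cap\Pi$ is the boundary of a planar convex set containing no line, so it is connected. It is also open and closed in $M\cap\Pi$. Hence it is the component of $0$ in $M\cap\Pi$, and the restriction of $g_A$ to $\Pi\cap H$ depends only on $\Pi$.

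For almost every $(w,a,b,a',b')$, we can pass from $\operatorname{span}(w,a,b)$ to $\operatorname{span}(w,a',b')$ through admissible planes, changing one vector at a time. Fixing a suitable pair $(a,b)$, we obtain a function $g:H\to[0,\infty[$ such that
$$g(w)=g_A(w)\quad\text{for almost every pair }(w,A)\text{ with }w\in A\cap H.$$
Here $g(w)=g_{\operatorname{span}(w,a,b)}(w)$ when this span is admissible, and $g(w)=0$ otherwise. If $g(w)>0$, then $w/g(w)\in M$. Since $M$ is tangent to $\operatorname{bdry}H$ at $0$, the function $g$ is locally bounded.

Furthermore, $g$ satisfies the midpoint convexity inequality for almost every pair of points of $H$. By Kuczma's theorem [6, Section 17.8], a locally bounded function with this property on an open convex set agrees almost everywhere with a convex function $\bar g$. By continuity, $\bar g=g_A$ on all of $A\cap H$ for almost every $A$. So $\bar g$ is positively homogeneous and $\{\bar g=1\}\subset M$.

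Let $C$ be the closure of $\{\bar g<1\}$. For almost every $A$ we have $C\cap A=C_A$, and this set meets $T_0M$ only at $0$. Hence $C\cap T_0M$ has empty interior in $T_0M$. It follows that $\{\bar g=1\}=H\cap\operatorname{bdry}C$ is dense in $\operatorname{bdry}C$, and so $\operatorname{bdry}C\subset M$. By invariance of domain, $\operatorname{bdry}C$ is open and closed in $M$. Thus $M=\operatorname{bdry}C$.

**Case 2.** *The rank of $\mathrm{II}$ is at most one almost everywhere.*

All components of good slices are now cylinders. If $\mathrm{II}=0$ almost everywhere, then $M$ is a hyperplane. Otherwise, choose a generic point $x_0$ of rank one and put $V=\ker\mathrm{II}_{x_0}$, so that $\dim V=n-2$. For almost every $A$ through $x_0$, the ruling of the slice through $x_0$ must be the line $A\cap(x_0+V)$. These lines are dense in $x_0+V$. So the closed set
$$M_V=\{x\in M:x+V\subset M\}$$
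is nonempty. We show that it is open in $M$.

Let $x\in M_V$. Choose coordinates $(v,s,t)\in V\times\mathbb R^2$ centered at $x$ in which $M$ is locally a graph $t=\psi(v,s)$, with $\|v\|,|s|<\delta$ and $\psi(v,0)=0$. Let $y=(v_0,s_0,t_0)$ be a generic point of this graph. For a unit vector $e\in V$ and small $\alpha,\beta\in V\cap e^\perp$, consider
$$A=\{(v,s,t):\ v\in v_0+\mathbb Re+(s-s_0)\alpha+(t-t_0)\beta\}.$$
By the contraction principle, the equation
$$v=v_0+(s-s_0)\alpha+(\psi(v,s)-t_0)\beta$$
has a continuous solution $v(s)$ for $s$ between $0$ and $s_0$, with $v(s_0)=v_0$. This gives an arc in $M\cap A$ from $y$ to $x+V$. So the component of $y$ in $M\cap A$ contains a line of direction $e$.

A connected cylinder is invariant along every line that it contains: if the line is not a ruling, the cylinder is a plane. Hence $y+\mathbb Re\subset M$ whenever $A$ is good. The planes above form an open family of 3-planes through $y$, so this holds for a dense set of directions $e$. Thus $y\in M_V$. Generic points are dense, so $M_V$ is open, and $M_V=M$. □

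## 6 Classification of Filling Sets

Theorems 2 and 3 describe each component of $\Sigma$. We first show that a single component determines the whole set.

**Lemma 4** *Let $S,S'\subset\mathbb R^n$ be filling. Suppose that $\Sigma=D_{1/2}(S)$ and $\Sigma'=D_{1/2}(S')$ have a common connected component on which $\nabla d_S=\nabla d_{S'}$. Then $S=S'$.*

*Proof* Call such a component $M$ *shared*. The set $X=P_S(M)=P_{S'}(M)$ is closed. We claim that it is open in $S$.

At a regular point this follows from Lemma 1(c), since $M$ is open in $\Sigma$. At a singular point $p\in X$, the set $p+\frac12(N(p)\cap\mathbb S)$ is connected, so it lies in $M$. By closedness of the graph of $N$, we then have $p'+v'/2\in M$ for every $p'\in S$ near $p$ and every unit $v'\in N(p')$. Such a $v'$ exists by Lemma 1(a), which proves the claim.

Likewise, $X$ is open in $S'$. Therefore
$$\{p+v/2:\ p\in X,\ v\in N(X;p)\cap\mathbb S\}$$
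is open and closed in both $\Sigma$ and $\Sigma'$, and it is a union of shared components. The same argument applies on the side of the exterior sets. Consequently, the union of the closed normal segments that meet shared components is open and closed in $\mathbb R^n$. It is thus all of $\mathbb R^n$, and $d_S=d_{S'}$ on it. □

We can now prove the main result. Its planar case is due to Sukhorebska [12]; we include the short argument that Theorem 2 provides for it.

**Theorem 4** *A nonempty closed set $S\subset\mathbb R^n$ is filling if and only if $d_S$ is one of the model functions* (M1), (M2), (M3).

*Proof* Sufficiency is Proposition 3. Let $S$ be filling. If $n=1$, then $S$ is a translate of $2\mathbb Z$.

**Case $n=2$.** Let $p$ be singular. Then $H_p=p+N(p)$ is a closed half-plane or the whole plane. By Theorem 2, almost every open half-line issued from $p$ in $H_p$ is free of singular points. By continuity,
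$$d_S(x)=h\big(d_S(p)+\|x-p\|\big)\quad\text{for all }x\in H_p.\tag{10}$$
If $H_p=\mathbb R^2$, we obtain (M2) with $K=\{p\}$. Assume from now on that every $H_p$ is a half-plane. By (10), these half-planes have disjoint interiors, so there are at most two singular points.

Let $\Omega$ be the complement of the union of the $H_p$. For $x\in\Omega\cap U$, the line $x+\mathbb R\nu(x)$ contains no singular point, since the first one $p$ would satisfy $x\in H_p$. This line is therefore a union of closed normal segments. It cannot cross another such line, and by (10) it cannot enter the interior of any $H_p$. So all these lines are parallel to each other and to the boundaries of the $H_p$.

Take coordinates $(u,w)$ in which the lines are vertical. On a horizontal segment in $\Omega$, the function $d_S$ is locally constant wherever $0<d_S<1$, hence constant. Thus $d_S=h(w+c)$ on $\Omega$ for some $c$.

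With no singular point we obtain (M1). With one, we obtain (M2) with $K$ a half-line. With two, write them as $(a,0)$ and $(-a,m)$, where $a,m\ge0$, with respective half-planes $\{u\ge a\}$ and $\{u\le-a\}$. Matching (10) across the strip forces $m\in\mathbb Z$. We obtain (M2) with $K$ a segment if $m=0$, and (M3) if $m\ge1$.

**Case $n\ge3$.** Let $M$ be a component of $\Sigma$. By Theorem 2, Theorem 3 applies to $M$.

Suppose first that $M+V=M$ with $\dim V=n-2$. Applying Lemma 4 to $S$ and $S+v$, $v\in V$, we get $S+V=S$. Thus $S$ is the product of $V$ and a planar filling set, and the previous case concludes.

Suppose now that $M=\operatorname{bdry}C$, with $C$ closed and convex with nonempty interior. The list of models is stable under $f\mapsto1-f$. So, exchanging $S$ and $T$ if necessary, we may assume that $\nu$ points out of $C$. The set $S_0=S\cap C$ is nonempty and relatively open and closed in $S$. It is thus 1-prox-regular with empty interior. We claim that
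$$\mathrm{Enl}_1(S_0)=\mathrm{Enl}_{1/2}(C).\tag{11}$$

Indeed, $M\subset\mathrm{Enl}_{1/2}(S_0)\subset C$. This gives the inclusion $\subset$ in (11), and it shows that all points within distance $\frac12$ of $M$ belong to $\mathrm{Enl}_1(S_0)$. Now let $x\in C$, and choose $q\in S$ with $\|x-q\|\le1$. Either $q\in S_0$, or $[x,q]$ meets $M$ at distance at least $\frac12$ from $q$, hence at most $\frac12$ from $x$. This proves (11).

By (11) and Theorem 1, either $C$ is a half-space, or $C=\mathrm{Enl}_{m+1/2}(K)$ for an integer $m\ge0$ and a closed convex set $K$ with empty interior. In both cases $M$, with its normal, is a component of the level $\{f=\frac12\}$ of a model function $f$ of type (M1) or (M2). Lemma 4 gives $d_S=f$. □

Theorems 1 and 4 together answer the question of the introduction completely in $\mathbb R^n$.

Recall that $f:\mathbb R^n\to[0,1]$ is a *submetry* if it maps each ball $B(x,\rho)$ onto the ball of $[0,1]$ with center $f(x)$ and radius $\rho$.

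**Corollary 1** *The submetries from $\mathbb R^n$ onto $[0,1]$ are exactly the model functions.*

*Proof* A model function is 1-Lipschitz and every point lies on a closed normal segment, so it is a submetry. Conversely, let $f$ be a submetry, and put $S=f^{-1}(0)$ and $T=f^{-1}(1)$. Then $S$ has empty interior and $f=d_S=1-d_T$. On $\{0<f<1\}$, both $f$ and $-f$ are locally semiconcave [8, Proposition 7], so $f$ is $C^1$ there [1]. Thus $S$ is filling, and Theorem 4 applies. □

Tubes around sets of codimension at least two must therefore leave holes of a definite size.

**Corollary 2** *For each $n\ge2$ there are $\delta_n,R_n>0$ with the following property. If $S\subset\mathbb R^n$ is 1-prox-regular and has Hausdorff dimension at most $n-2$, then every ball of radius $R_n$ contains a point $x$ with $d_S(x)\ge1+\delta_n$.*

*Proof* Otherwise, after translations, there are such sets $S_i$ with $d_{S_i}\le1+1/i$ on $B(0,i)$. Along a subsequence, $d_{S_i}\to d_S$ locally uniformly, where $S$ is 1-prox-regular [3, Theorem 4.13] and $d_S\le1$.

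The tangent cones of $S_i$ have dimension at most $n-2$ [3, Remark 4.15], so every normal cone of $S_i$ contains a 2-plane. Passing to the limit in (1), the same holds for $S$. Thus $S$ is filling and has no regular point. This contradicts Theorem 4, since every model set has regular points. □

Finite dimension entered Theorem 2 through the bound on the number of focal points. It cannot be dispensed with. The example below uses the parallel transport map, which is known to be a Riemannian submersion [14].

**Proposition 5** *If $\mathcal H$ is infinite-dimensional, then for every integer $k\ge2$ it contains a filling set which is a $C^\infty$ submanifold of codimension $k$. In particular, Theorem 4 and the finite-codimensional analogue of Corollary 2 fail in $\mathcal H$.*

*Proof* By taking products, it suffices to treat $\mathcal H=L^2([0,1];\mathfrak{so}(k+1))$. We give $\mathfrak{so}(k+1)$ the norm $|a|^2=\frac12\operatorname{tr}(a^Ta)$, which dominates the operator norm. For $u\in\mathcal H$, let $g_u$ solve $g_u'=ug_u$ with $g_u(0)=I$. Fix a unit vector $e\in\mathbb R^{k+1}$ and put $\Phi(u)=g_u(1)e$. This is a smooth map into the unit sphere of $\mathbb R^{k+1}$, whose angular distance we denote by $\theta$.

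We have $g_{u+w}=g_ug_{\tilde w}$, where $w\mapsto\tilde w=g_u^{-1}wg_u$ is a linear isometry of $\mathcal H$ onto itself. The path $t\mapsto g_{\tilde w}(t)e$ has length at most $\|w\|$, so
$$\theta(\Phi(u+w),\Phi(u))\le\|w\|.$$
Taking for $\tilde w$ a constant generator of a plane rotation, we can reach any prescribed value of $\Phi(u+w)$ with equality. These directions also show that $\Phi$ is a submersion.

Hence $S=\Phi^{-1}(e)$ is a smooth submanifold of codimension $k$, and $d_S=\theta(\Phi(\cdot),e)\le\pi$. This function is smooth where $0<d_S<\pi$. By Proposition 1(c), $\pi^{-1}S$ is filling. □
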